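# The Exact Price of Dimension for Low-Computation Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few model evaluations suffice for a valid confidence interval in low dimension. We determine what a fixed number of evaluations can achieve in high dimension. Consider a smooth black-box function of a mean in dimension $p=n^\gamma$, evaluated $B+1$ times with a numerical error negligible relative to the standard error. We show that the minimax expected width over all adaptive procedures is that of a Student interval with $B-d$ degrees of freedom, where $d=\lfloor 1/(2-2\gamma)\rfloor$. This holds for every $\gamma\in(0,1)$ except the exponents where $d$ jumps. Thus $B$ additional evaluations reach dimension $n^{1-1/(2B)}$ and no further. We also solve the problem when every evaluation returns all derivatives up to order $k$. The threshold is then $n^{1-1/(2(k+1)(B+1))}$.

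## 1 Introduction

Resampling turns a routine that computes a point estimate into one that computes a confidence interval. Its cost is the number of times the routine is run. The cheap bootstrap of Lam (2022) needs only the original estimate and $B$ resample estimates, for any $B\ge1$. Lam and Liu (2023) began the joint study of the budget $B$, the dimension $p$ and the sample size $n$. For functions of a mean, they proved that one resample gives correct coverage whenever $p=o(n)$, provided that the gradient exceeds the curvature by a factor $\sqrt p$. They left open the problem of finding tight bounds.

Their gradient condition makes the bias negligible. When gradient and curvature are comparable, the bias is of order $p/n$, which exceeds the standard error once $p\gg\sqrt n$. The same few evaluations must then both remove the bias and measure the variance. This leads to our question: *What is the shortest valid interval that any method can build from $B+1$ evaluations in dimension $p$?* We answer it, including the constant, in three parts.

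**An Interval with $B-d$ Degrees of Freedom:** Let $d$ be the number of powers $p/n,(p/n)^2,\ldots$ that dominate $n^{-1/2}$. We give an interval based on half-samples, with a finite-sample coverage bound. It is asymptotically as short as the low-dimensional cheap bootstrap with $B-d$ resamples.

**A Matching Lower Bound for All Procedures:** Our main result is that this width is minimax. Competing procedures may evaluate the function anywhere, choose the points adaptively, randomize, and combine the answers arbitrarily. Each of the dimensions $n^{1/2},n^{3/4},n^{5/6},\ldots$ therefore costs exactly one degree of freedom. The result assumes a vanishing numerical error in the evaluations, and we show that it is false without such an assumption.

**The Value of Derivatives:** Infinitesimal jackknife methods replace refitting by differentiation. Suppose each evaluation returns all derivatives up to order $k\ge1$. The optimal width is then that of the normal interval if $(k+1)(B+1)>d$. Otherwise no valid interval has width of order $n^{-1/2}$. So an answer containing on the order of $p^k$ numbers does no more against the bias than $k+1$ scalars.

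*Notation.* We write $\kappa=p/n$. Vectors carry the Euclidean norm and tensors the operator norm. $D^jg$ is the $j$-th derivative of $g$, and $T[x^j]$ means $T[x,\ldots,x]$. The width of an interval $I$ is $|I|$. The level $1-\alpha\in(0,1)$ is fixed. Constants $C$ may change from line to line and never depend on $n$ or $p$.

## 2 Background on Low-Computation Intervals

We observe i.i.d. $X_1,\ldots,X_n\in\mathbb R^p$ with mean $\mu$ and covariance $\Sigma$. The target is $\psi=g(\mu)$, and $\sigma^2=\nabla g(\mu)^\top\Sigma\nabla g(\mu)$. From the sample mean $\bar X$ and resample means $\bar X^{*b}$, the cheap bootstrap reports
$$
g(\bar X)\pm t_{B,1-\alpha/2}\Big(\frac1B\sum_{b=1}^B\big(g(\bar X^{*b})-g(\bar X)\big)^2\Big)^{1/2}.
$$
In low dimension its expected width is asymptotic to $w_B\sigma/\sqrt n$, where
$$
w_\nu=2\,t_{\nu,1-\alpha/2}\,m_\nu,\qquad m_\nu=E\sqrt{\chi^2_\nu/\nu}.
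$$
We set $w_\infty=2z_{1-\alpha/2}$, and $w_\nu=\infty$ for $\nu\le0$.

He and Lam (2024) proved that this width is optimal for a fixed model among homogeneous, asymptotically unbiased intervals built from asymptotically Gaussian evaluations. We will impose none of these restrictions and let the dimension grow. Fix an integer $d\ge0$ and consider the regime
$$
p\to\infty,\qquad \sqrt n\,\kappa^{d}\to\infty,\qquad \sqrt n\,\kappa^{d+1}\to0. \tag{1}
$$
For $p=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, this holds with $d=\lfloor1/(2-2\gamma)\rfloor$ unless $1/(2-2\gamma)$ is an integer.

Fix also an integer $s\ge 2d+2$, which may be arbitrarily large. For $L\ge1$, let $\mathcal M(L)$ be the class of models satisfying the following two assumptions.

**Assumption 2.1.** $g\in C^s(\mathbb R^p)$, $\|\nabla g(\mu)\|\le L$, and $\sup_x\|D^jg(x)\|\le L$ for $2\le j\le s$.

**Assumption 2.2.** $E\exp(a^\top(X-\mu))\le\exp(L^2\|a\|^2/2)$ for all $a\in\mathbb R^p$, and $\sigma\ge1/L$.

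A *procedure with budget $B$* sees the data and a random seed, but not $g$. It chooses $B+1$ points of $\mathbb R^p$ one after another, receives an evaluation of $g$ at each, and returns an interval $I$. Resampling, batching, reweighting and finite differencing are all special cases.

The evaluations have *tolerance* $\varepsilon_n$ if they carry independent centered Gaussian errors whose common standard deviation is at most $\varepsilon_n/\sqrt n$. When $\varepsilon_n\to0$, this describes a simulator or randomized solver that is run until its own error is negligible relative to the statistical error. We regard the noise level as part of the model.

A sequence of procedures is *valid on $\mathcal M(L)$* if $\liminf_n\inf_{\mathcal M(L)}P(\psi\in I)\ge1-\alpha$. The *minimax width* is
$$
W_B=\sup_{L\ge1}\ \inf_{\text{valid on }\mathcal M(L)}\ \limsup_{n\to\infty}\ \sup_{\mathcal M(L)}\frac{\sqrt n\,E|I|}{\sigma}. \tag{2}
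$$
The procedure may know $L$ and $\varepsilon_n$. The supremum over $L$ expresses that the scale of the problem is not known in advance.

## 3 High-Dimensional Width Bounds

We first construct an interval (Section 3.1), then prove that it is optimal (Section 3.2), and finally allow derivatives (Section 3.3). All proofs are in Appendix B.

### 3.1 Finite-Sample Bounds for a Corrected Interval

Let $\nu=B-d\ge1$. Assume that $2^\nu$ divides $n$, since dropping fewer than $2^\nu$ observations changes no limit. Assign sign vectors $(s_{1i},\ldots,s_{\nu i})\in\{\pm1\}^\nu$ to the observations so that all patterns occur equally often, and put
$$
\Delta_l=\frac1n\sum_{i=1}^n s_{li}X_i .
$$
Then $\bar X\pm\Delta_l$ are the means of two complementary half-samples.

Fix $0\le\lambda_0<\cdots<\lambda_d=1$. Let $y(\lambda)$ be the evaluation at $\bar X+\lambda\Delta_1$, for $\lambda\in\{-1,\lambda_0,\ldots,\lambda_d\}$. Let $y_l$ be the evaluation at $\bar X+\Delta_l$, for $2\le l\le\nu$. These are $B+1$ evaluations, all at averages of the data with nonnegative weights. Define
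$$
\hat Z_1=\frac{y(1)-y(-1)}2,\qquad \hat Z_l=y_l-\frac{y(1)+y(-1)}2\quad(l\ge2),
$$
$$
\tilde\psi=\sum_{j=0}^d\big(y(\lambda_j)-\lambda_j\hat Z_1\big)\prod_{i\ne j}\frac{1+\lambda_i^2}{\lambda_i^2-\lambda_j^2}.
$$
The interval is
$$
I=\tilde\psi\pm t_{\nu,1-\alpha/2}\Big(\frac1\nu\sum_{l=1}^\nu\hat Z_l^2\Big)^{1/2}. \tag{3}
$$

The ingredients are classical. Balanced half-samples are due to McCarthy (1969). Extrapolation to $\lambda^2=-1$ is the simulation-extrapolation idea of Cook and Stefanski (1994). For $d=\nu=1$ and $\lambda_0=0$, the center is the half-sample jackknife of Quenouille (1956), and (3) is the $t_1$ interval of Higgins (2026).

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, $p\le n$ and $B>d$. Suppose each evaluation error has root mean square at most $\varepsilon/\sqrt n$. Put $\mathcal E=\sqrt n\,\kappa^{d+1}+\sqrt\kappa+\varepsilon$. Then the interval (3) satisfies*
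$$
\big|P(\psi\in I)-(1-\alpha)\big|\le C\mathcal E^{2/3},\qquad
\Big|\frac{\sqrt n\,E|I|}\sigma-w_{B-d}\Big|\le C(\mathcal E+n^{-1/4}),
$$
*where $C$ depends only on $B$, $L$, $\alpha$ and the $\lambda_j$.*

The correction does not inflate the asymptotic variance of the center. Its only first-order cost is $d$ degrees of freedom.

### 3.2 The Minimax Width

**Theorem 3.2.** *Suppose (1) holds and $0<\varepsilon_n\to0$. If $d\ge2$, suppose also that $\varepsilon_n\sqrt n\,\kappa^d\to\infty$. Then for every fixed $B$,*
$$
W_B=w_{B-d}.
$$
*For $B>d$, the interval (3) attains this value without knowledge of $L$ or $\varepsilon_n$. The lower bound holds even when the data are known to be $N(\mu,I_p)$.*

Tolerances satisfying these conditions always exist under (1). When $p=\lfloor n^\gamma\rfloor$, they can decay polynomially in $n$.

Within the regimes (1), the theorem says that $W_B$ is finite for $B\ge1$ exactly when $p=o(n^{1-1/(2B)})$. In particular, no fixed budget serves all $p=o(n)$ once gradient and curvature are comparable.

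For $p\to\infty$ with $p=o(\sqrt n)$, the nonlinear remainders in the original cheap bootstrap have mean absolute value $O(\kappa)=o(n^{-1/2})$. That method then attains $w_B$, so it is minimax among all procedures. Above $\sqrt n$, no procedure with the same budget attains $w_B$.

**Proof sketch of the lower bound.**

*Step 1:* We draw $g$ at random. It is the sum of a radial function around $\mu$ with $d+1$ unknown coefficients, the first being $\psi$, and a nearly linear function with unknown direction and scale.

*Step 2:* Finitely many queries explore only finitely many directions. Almost all of the estimation error of $\mu$ is orthogonal to them.

*Step 3:* The answers follow a Gaussian regression with $B+1$ observations, $d+1$ coefficients and an unknown scale. The procedure chooses the design.

*Step 4:* A procedure could try to learn $\psi$ without learning the other coefficients, and so save degrees of freedom. This is the main difficulty. By moving the roots of a polynomial, we show that if any combination of the coefficients is undetermined, then $\psi$ is undetermined at scale $n^{-1/2}$.

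*Steps 5 and 6:* If all coefficients are determined, the posterior of $\psi$ is nearly Student with $B-d$ degrees of freedom. A Lagrange multiplier argument then gives the constant. ∎

Step 4 does not follow from counting parameters. Appendix A shows that its conclusion fails for error-free evaluations.

### 3.3 Evaluations with Derivatives

Suppose now that an evaluation at $x$ returns $g(x),Dg(x),\ldots,D^kg(x)$ without error. This covers the delta method and the higher-order infinitesimal jackknife (Giordano et al., 2019), applied at any $B+1$ adaptively chosen points. Let $W_B^{(k)}$ be the corresponding minimax width (2).

**Theorem 3.3.** *Suppose (1) holds, $B\ge0$ and $1\le k\le s$. Then*
$$
W_B^{(k)}=\begin{cases}w_\infty,&(k+1)(B+1)>d,\\ \infty,&(k+1)(B+1)\le d.\end{cases}
$$
*In the second case there is a fixed $L$ such that every valid procedure has worst-case expected width at least $\kappa^{(k+1)(B+1)}/C$ for all large $n$.*

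A gradient therefore removes the whole cost of estimating the variance, but only halves the number of evaluations needed to remove the bias.

This lower bound needs a different construction, because the derivatives of a radial function reveal its center. We hide the center by adding a random polynomial whose coefficient tensors mask every power of $\mu$.

## 4 Numerical Illustration

Table 1 evaluates the formula in Theorem 3.2. Its entries are limits and do not come from simulation.

*Table 1. Minimax width relative to the normal interval, $W_B/w_\infty$, at level 95% for $p=n^\gamma$.*

| $B$ | $0<\gamma<\frac12$ | $\frac12<\gamma<\frac34$ | $\frac34<\gamma<\frac56$ | $\frac56<\gamma<\frac78$ | $\frac78<\gamma<\frac9{10}$ |
|---|---|---|---|---|---|
| 1 | 5.17 | ∞ | ∞ | ∞ | ∞ |
| 2 | 1.95 | 5.17 | ∞ | ∞ | ∞ |
| 3 | 1.50 | 1.95 | 5.17 | ∞ | ∞ |
| 5 | 1.25 | 1.33 | 1.50 | 1.95 | 5.17 |
| 10 | 1.11 | 1.12 | 1.14 | 1.16 | 1.20 |

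The smallest budgets are very sensitive to dimension. With $B=10$, the limiting excess width stays near or below 20% for all these exponents.

## 5 Discussions and Other Connections

We have found the exact trade-off between dimension, budget and width in the function-of-mean model. Two cases remain open: the critical orders $p\asymp n^{1-1/(2d)}$, and the value of $W_B$ for error-free evaluations without derivatives. Our lower bounds concern the worst case, so a model with known structure may need fewer evaluations. The extrapolation weights in (3) also grow quickly with $d$, so large $d$ may require large samples.

The closest optimality result is that of He and Lam (2024), described in Section 2. Higgins (2026) builds jackknife $t$-statistics for panel models from an assumed expansion with several bias terms. He optimizes over unbiased linear combinations for a given subsampling design, whereas Theorem 3.2 ranges over all designs and all intervals. Other recent low-computation methods address higher-order coverage (He et al., 2026) and semiparametric estimators (Li et al., 2026).

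A separate literature studies bias reduction for smooth functionals in high dimension (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; Lin et al., 2024; Chang and Kuchibhotla, 2026). Its minimax lower bounds take the functional as known and arise from limited smoothness. Ours hold at every fixed smoothness $s\ge2d+2$ and arise from the budget.

Our proofs use three standard devices. Nearly invariant priors come from the Hunt–Stein theory (Kiefer, 1957). Gaussian priors for adaptively chosen linear information come from information-based complexity (Traub et al., 1988). The third is Fano's inequality.

## Appendix A. Additional Theoretical Results

The tolerance in Theorem 3.2 cannot be dropped. Without it, an unstable finite difference can cancel two orders of bias at the cost of one degree of freedom.

**Proposition A.1.** *Suppose $n^{3/4}\ll p\ll n^{7/9}$, so that $d=2$. If $\varepsilon_n=0$, then $W_3\le w_2$.*

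With a tolerance as in Theorem 3.2, the value in this range is $W_3=w_1$, which is about 2.7 times larger at level 95%.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

For $v\in\mathbb R^\nu$, put $x(v)=\bar X+\sum_l v_l\Delta_l$. Let $Z_0=\nabla g(\mu)^\top(\bar X-\mu)$ and $Z_l=\nabla g(\mu)^\top\Delta_l$.

**Lemma B.1.** *Under Assumptions 2.1 and 2.2 with $p\le n$, there are deterministic $b_1,\ldots,b_d$ with $|b_r|\le C\kappa^r$ such that*
$$
g(x(v))=\psi+Z_0+\sum_{l=1}^\nu v_lZ_l+\sum_{r=1}^d b_r(1+\|v\|^2)^r+e(v). \tag{4}
$$
*For $v$ in any fixed bounded set and $0\le a\le s$,*
$$
\|\partial_{v_1}^ae(v)\|_{L^2}\le C\big(\kappa^{d+1}+\sqrt{\kappa/n}\big).
$$

*Proof.* Let $Y_i=X_i-\mu$ and $\omega_i=1+\sum_l v_ls_{li}$. The weights $\omega_i$ are bounded, and
$$
x(v)-\mu=\frac1n\sum_i\omega_iY_i,\qquad \frac1n\sum_i\omega_i^2=1+\|v\|^2 .
$$
Apply sub-Gaussianity to each coordinate and then Minkowski's inequality. For each fixed $m$, the $L^m$ norm of $\|Y_i\|$ is at most $C\sqrt p$. For any bounded weights, the $L^m$ norm of $\|n^{-1}\sum\omega_iY_i\|$ is at most $C\sqrt\kappa$.

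Expand $g$ at $\mu$ to degree $2d+1$, with remainder $R$. Then $\|D^aR(x)\|\le L\|x-\mu\|^{(2d+2-a)_+}$. Hence $\partial_{v_1}^aR(x(v))=D^aR(x(v))[\Delta_1^a]$ has $L^2$ norm at most $C\kappa^{d+1}$. The terms of degree zero and one appear in (4). It remains to treat
$$
U_j(v)=D^jg(\mu)[(x(v)-\mu)^j]/j!,\qquad 2\le j\le2d+1 .
$$

*Mean.* By the moment–cumulant formula, $EU_j$ is a sum over partitions $\pi$ of $\{1,\ldots,j\}$ with no singleton. The term for $\pi$ is $\prod_{S\in\pi}(n^{-|S|}\sum_i\omega_i^{|S|})$ times the contraction of $D^jg(\mu)/j!$ with cumulant tensors of $Y_1$. Cumulants are fixed combinations of products of moments, so this contraction is at most $Cp^{j/2}$ in absolute value.

For $j=2r$, the pairings sum to $b_r(1+\|v\|^2)^r$ with $|b_r|\le C\kappa^r$. Every other partition has at most $(j-1)/2$ blocks and contributes at most $C\kappa^{j/2}/\sqrt n$.

*Variance.* Let $V_i=n^{-1}\sum_{i'\ne i}\omega_{i'}Y_{i'}$. Replacing $Y_i$ by zero changes $U_j$ by $D^jg(\mu)[V_i^{j-1},\omega_iY_i/n]/(j-1)!$ plus terms with at least two factors $Y_i/n$. By independence and $\|\Sigma\|\le L^2$, the first term has $L^2$ norm at most $C\kappa^{(j-1)/2}/n$. The others have $L^2$ norm at most $Cp/n^2=C\kappa/n$. The Efron–Stein inequality gives $\operatorname{Var}U_j\le C\kappa/n$.

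So $U_j(v)$ minus its pairing contribution has $L^2$ norm at most $C\sqrt{\kappa/n}$. This difference is a polynomial of degree at most $j$ in $v_1$. Its derivatives are bounded linear combinations of its values at $j+1$ fixed values of $v_1$, so they obey the same bound. ∎

*Proof of Theorem 3.1.* Let $N_l=\sqrt nZ_l/\sigma$ and $N'=(N_1,\ldots,N_\nu)$. The weights in $\tilde\psi$ extrapolate a polynomial of degree $d$ from the nodes $1+\lambda_j^2$ to $0$. By Lemma B.1, the variables
$$
\sqrt n(\tilde\psi-\psi)/\sigma-N_0\qquad\text{and}\qquad \sqrt n\hat Z_l/\sigma-N_l \tag{5}
$$
have $L^2$ norm at most $C\mathcal E$.

We use the following theorem of Bentkus (2005). Let independent centered vectors $\eta_i\in\mathbb R^m$ have a sum with identity covariance. Then the law of the sum differs from $N(0,I_m)$ on every convex set by at most $Cm^{1/4}\sum_iE\|\eta_i\|^3$. By orthogonality of the signs, this applies to $(N_0,N')$ with error $C/\sqrt n$.

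Outside an event of probability $C\mathcal E^{2/3}$, all variables in (5) are at most $\mathcal E^{2/3}$ in absolute value. Noncoverage then lies between the two events
$$
\big\{|N_0|>t_{\nu,1-\alpha/2}\|N'\|/\sqrt\nu\pm C\mathcal E^{2/3}\big\}.
$$
Each is a union of two convex sets, so the normal approximation applies by inclusion–exclusion. Each has Gaussian probability within $C\mathcal E^{2/3}$ of $\alpha$, as one sees by conditioning on $N'$. Since $n^{-1/2}\le\min(\mathcal E,1)$, the coverage bound follows.

Finally,
$$
\big|E\|N'\|-\sqrt\nu\,m_\nu\big|\le\int_0^\infty\min(Cn^{-1/2},\nu/x^2)\,dx\le Cn^{-1/4}.
$$
Together with (5), this gives the width bound. ∎

### B.2 Proof of Theorem 3.2

Theorem 3.1 gives $W_B\le w_{B-d}$. Put $K=B+1$ and $\nu=B-d$, and fix $0<w<w_\nu$. We will find $L$ such that no sequence of procedures valid on $\mathcal M(L)$ satisfies
$$
\limsup_n\sup_{\mathcal M(L)}\sqrt n\,E|I|/\sigma\le w. \tag{6}
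$$
The construction has a parameter $M\ge4$. We let $n\to\infty$ first, and write $o_M(1)$ for a quantity that is independent of $n$ and of the procedure and vanishes as $M\to\infty$.

**Step 1: The prior.** Draw independently $\mu\sim N(0,I_p)$, $A\sim N(0,I_p)$, $c=(c_0,\ldots,c_d)\sim N(0,I_{d+1})$, and $\log\tau$ uniform on $[-\log M,0]$. The data are $N(\mu,I_p)$. Define
$$
H(u)=\frac{\|u\|^2}{1+\|u\|^2},\qquad z(u)=\begin{cases}u,&d=0,\\(1-H(u))u,&d\ge1,\end{cases}
$$
$$
g(x)=\sum_{j=0}^dc_jH(x-\mu)^j+\frac{\tau}{\sqrt p}A^\top z(x-\mu).
$$
The evaluation errors are $\tau\varepsilon_n\zeta_i/\sqrt n$, with $\zeta_i$ independent standard normal. Here $\psi=c_0$ and $\sigma=\tau\|A\|/\sqrt p$.

Let
$$
\mathcal G=\big\{\|c\|\le M,\ \big|\|A\|/\sqrt p-1\big|\le p^{-1/4}\big\}.
$$
For large $n$, on $\mathcal G$ the model belongs to $\mathcal M(L)$ with $L=L(M,d,s)$. Only the derivative bounds need checking.

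For a unit vector $e$, the polynomial $1+\|u\|^2+2tu^\top e+t^2$ has two roots of modulus $\sqrt{1+\|u\|^2}$. On the complex disc $|t|\le1/2$, its modulus is therefore at least $(1+\|u\|^2)/4$. The analytic continuation of $H(u+te)$ is thus bounded by $5$ on that disc. For $d\ge1$, that of $a^\top z(u+te)$ is bounded by $4\|a\|$. Cauchy's estimates bound all directional derivatives, uniformly in $u$ and $p$. These bound the operator norms by polarization.

**Step 2: The queries stay away from $\mu$.** Let $\bar\mu=\sum_iX_i/(n+1)$ and $\xi=\bar\mu-\mu$. Then $\xi\sim N(0,I_p/(n+1))$ is independent of the data. Denote the queries by $x_i$ and the answers by $y_i$. When $x_i$ is chosen, extend $e_1,\ldots,e_{i-1}$ measurably to an orthonormal family $e_1,\ldots,e_i$ whose span contains $x_i-\bar\mu$.

Let $\mathcal F_i$ be generated by the data, the seed, $c,\tau,\zeta,\|\xi\|,A^\top\xi$, and $(e_l^\top\xi,e_l^\top A)_{l\le i}$. The first $i$ answers are $\mathcal F_i$-measurable, and hence so is $e_{i+1}$.

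Given $\mathcal F_i$, the law of $(\xi,A)$ is invariant under simultaneous orthogonal maps that fix $e_1,\ldots,e_i$. This holds for $i=0$. It passes to $i+1$ because the newly revealed variables are invariant under the smaller group. Consequently
$$
E\big[(e_{i+1}^\top\xi)^2\mid\mathcal F_i\big]\le\|\xi\|^2/(p-i).
$$

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $e_1,\ldots,e_K$. Since $p\to\infty$, there is a deterministic $\eta_n\to0$ such that
$$
E_0=\{\|\xi_\perp\|^2\ge(1-\eta_n)\kappa\}
$$
has probability tending to one. Put $h_i=H(x_i-\mu)$ and $z_i=z(x_i-\mu)$. As $\|x_i-\mu\|\ge\|\xi_\perp\|$, for large $n$ we have
$$
\kappa/2\le h_i\le1\qquad\text{on }E_0. \tag{7}
$$

**Step 3: The posterior.** Let $\Pi$ be the conditional law of $(c,\tau)$ given the data, the seed, $\xi$ and $y=(y_1,\ldots,y_K)$. The interval $I$ and the event $E_0$ are determined by these variables. Define
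$$
V=(h_i^j)_{1\le i\le K,\,0\le j\le d},\qquad \Gamma=\Big(\frac{z_i^\top z_l}p\Big)_{i,l}+\frac{\varepsilon_n^2}nI_K,\qquad J=V^\top\Gamma^{-1}V .
$$

Condition on the data, the seed, $\xi$, $c$ and $\tau$. Each $y_i$ is then an affine function of the Gaussian vector $(A,\zeta)$, with coefficients determined by the earlier answers. Its law given those answers is the same as for a design fixed in advance at the realized values. Multiplying these conditional densities shows that the likelihood of $(c,\tau)$ is proportional to
$$
\tau^{-K}\exp\Big(-\frac{(y-Vc)^\top\Gamma^{-1}(y-Vc)}{2\tau^2}\Big). \tag{8}
$$
At the true parameters, the quadratic form in (8) divided by $\tau^2$ is the sum of the squared standardized innovations. So it has the $\chi_K^2$ law.

When $J$ is invertible, let
$$
\hat c=J^{-1}V^\top\Gamma^{-1}y,\qquad S^2=(y-V\hat c)^\top\Gamma^{-1}(y-V\hat c),\qquad \omega=(J^{-1})_{00}.
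$$
Write $\hat c_0=b^\top y$, where $b^\top$ is the first row of $J^{-1}V^\top\Gamma^{-1}$. Then $\sum_ib_ih_i^j=1\{j=0\}$ and $\omega=b^\top\Gamma b$.

For $d\ge1$, the component of $z_i$ orthogonal to $e_1,\ldots,e_K$ is $(1-h_i)\xi_\perp$. For $d=0$ it is $\xi_\perp$. In both cases the corresponding component of $\sum_ib_iz_i$ is $\xi_\perp$. Hence
$$
n\omega\ge n\|\xi_\perp\|^2/p\ge1-\eta_n\qquad\text{on }E_0. \tag{9}
$$

**Step 4: Learning $\psi$ requires learning every coefficient.** Let $\bar\varepsilon=\varepsilon_n$ if $d\ge2$, and $\bar\varepsilon=1$ otherwise. Put $\Lambda=(\bar\varepsilon\sqrt n\,\kappa^d)^{1/2}$, which tends to infinity. Split $E_0$ into
$$
E_1=E_0\cap\{\lambda_{\min}(J)\le\Lambda^2\},\qquad E_2=E_0\setminus E_1 .
$$
We identify a polynomial of degree at most $d$ with its coefficient vector.

**Lemma B.2.** *For large $n$, on $E_1$ there is a real polynomial $Q$ of degree at most $d$ with*
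$$
|Q(0)|\ge(\kappa/8)^d,\qquad Q^\top(I_{d+1}+J)Q\le C\Lambda^2/\bar\varepsilon^2,
$$
*where $C$ depends only on $d$ and $K$.*

*Proof.* Choose $F$ with $\|F\|=1$ and $F^\top JF\le\Lambda^2$. If $d=0$, take $Q=F$.

Let $d\ge1$. We have $\|z_i\|^2=h_i(1-h_i)$, and (7) gives $1/n\le2h_i/p$. By the Cauchy–Schwarz inequality,
$$
|F(h_i)|\le\Lambda\sqrt{\Gamma_{ii}}\le\Lambda\sqrt{3h_i/p}. \tag{10}
$$
Factor $F(h)=a\prod_{l=1}^{d'}(h-r_l)$ over $\mathbb C$, where $d'\le d$. Then
$$
|a|\prod_l\max(1,|r_l|)\le1\le|a|\prod_l(1+|r_l|). \tag{11}
$$
The left inequality is Landau's bound on the Mahler measure by the Euclidean norm of the coefficients. The right one follows by expanding the product.

Put $h_*=\max_ih_i$. We claim that either $d'<d$ or some root has modulus at least $h_*/2$. Otherwise (11) gives $|a|\ge(2/3)^d$, so $|F(h_*)|\ge(h_*/3)^d$. By (7) and (10),
$$
\sqrt3\,\Lambda\ge3^{-d}(\kappa/2)^{d-1/2}\sqrt p\ge6^{-d}\sqrt n\,\kappa^d\ge6^{-d}\Lambda^2,
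$$
which is false for large $n$.

Form $\tilde F$ from $F$ by moving every root of modulus less than $\kappa/4$ to $-\kappa$, keeping $a$. Call the new roots $\tilde r_l$. The moved roots are closed under conjugation, so $\tilde F$ is real. For a moved root, (7) gives $h_i+\kappa\le3h_i\le6|h_i-r_l|$. Together with (11), this yields
$$
|\tilde F(h_i)|\le6^d|F(h_i)|,\qquad\|\tilde F\|\le2^d .
$$
Also by (11), $|\tilde F(0)|\ge\prod_l|\tilde r_l|/(1+|r_l|)$. Every factor is at least $\kappa/8$. A root of modulus at least $h_*/2$ is not moved, and its factor is at least $h_*/4$. In both cases of the claim,
$$
|\tilde F(0)|\ge(\kappa/8)^{d-1}h_*/4 .
$$

If $d=1$, the claim shows that no root is moved, and $Q=F$ works. If $d\ge2$, take $Q=\kappa\tilde F/(2h_*)$. Then $|Q(0)|\ge(\kappa/8)^d$ and $\|Q\|\le2^d$. By (7) and (10),
$$
|Q(h_i)|\le6^d\Lambda\sqrt{\frac{3h_*}p}\,\frac\kappa{2h_*}\le\frac{2\cdot6^d\Lambda}{\sqrt n}.
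$$
Since $\Gamma\succeq(\varepsilon_n^2/n)I_K$, we get $Q^\top JQ\le4K36^d\Lambda^2/\varepsilon_n^2$. ∎

By (8), under $\Pi$ and given $\tau$, the vector $c$ is Gaussian with precision $I_{d+1}+J/\tau^2\preceq M^2(I_{d+1}+J)$. On $E_1$, the Cauchy–Schwarz inequality and Lemma B.2 give
$$
\operatorname{Var}_\Pi(c_0\mid\tau)\ge\frac{Q(0)^2}{M^2\,Q^\top(I_{d+1}+J)Q}\ge\frac{\Lambda^2}{CM^2n}. \tag{12}
$$

**Step 5: Coverage against width.** We first choose a multiplier $\theta>0$.

If $\nu\ge1$, let $f(t)=P(|t_\nu|\le t)$, which is concave on $[0,\infty)$. Put $\theta=f'(t_{\nu,1-\alpha/2})/(2m_\nu)$ and $G_*=1-\alpha-\theta w_\nu$. The tangent inequality reads
$$
f(t)-2\theta m_\nu t\le G_*\qquad(t\ge0), \tag{13}
$$
and in particular $G_*\ge0$. If $\nu\le0$, put $\theta=(1-\alpha)/(2w)$ and $G_*=0$. In both cases,
$$
G_*<1-\alpha-\theta w. \tag{14}
$$

Write $\ell=\sqrt n|I|$, and define the posterior gain
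$$
G=\Pi(c_0\in I)-\theta\ell\,E_\Pi[1/\tau]\le1 .
$$
We show that for every sequence of procedures,
$$
\limsup_nE[G]\le G_*+o_M(1). \tag{15}
$$

On $E_1$, (12) gives $\Pi(c_0\in I)\le CM\ell/\Lambda$. Since $1/\tau\ge1$, we have $G\le0$ there for large $n$. If $\nu<0$, then $J$ is singular, $E_2$ is empty and (15) follows.

On $E_2$, let $\Pi'$ be the posterior obtained by replacing the standard normal density $\phi$ of $c$ by a constant. Under $\Pi'$, we have $c\mid\tau\sim N(\hat c,\tau^2J^{-1})$, and $\tau$ has density proportional to
$$
\tau^{-\nu-1}e^{-S^2/(2\tau^2)}\qquad\text{on }[1/M,1]. \tag{16}
$$
Moreover $d\Pi/d\Pi'=\phi(c)/E_{\Pi'}\phi(c)$. Since $\phi$ is Lipschitz and $\lambda_{\min}(J)>\Lambda^2$, we have $E_{\Pi'}|\phi(c)-\phi(\hat c)|\le C/\Lambda$.

For the true $c$, the quantity $\Lambda^2\|\hat c-c\|^2$ is at most the quadratic form in (8), which is bounded in probability. So $\phi(\hat c)$ is bounded away from zero in probability on $E_2$. It follows that
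$$
\delta':=d_{\rm TV}(\Pi,\Pi')\,1_{E_2}\to0\quad\text{in probability.} \tag{17}
$$

*The case $\nu=0$.* Here $S=0$, so $\log\tau$ is uniform under $\Pi'$ and $E_{\Pi'}[1/\tau]=(M-1)/\log M$. When $\delta'\le1/(4\log M)$, we get $E_\Pi[1/\tau]\ge M/(2\log M)$. Then $G\le0$ unless $\ell\le2\log M/(\theta M)$. For such $\ell$, (9) gives
$$
G\le\delta'+E_{\Pi'}\min(1,\ell/\tau)\le\delta'+\frac{1+\log_+(2\theta^{-1}\log M)}{\log M}.
$$
This proves (15).

*The case $\nu\ge1$.* We have $S>0$ almost surely on $E_2$. Indeed, some row of $V$ is a combination of the earlier rows. The equality $S=0$ would force the corresponding answer to equal a function of the earlier answers, whereas its conditional law has a density.

Let $\Pi''$ be defined like $\Pi'$, with (16) extended to all $\tau>0$. Under $\Pi''$,
$$
S/\tau\sim\chi_\nu,\qquad \frac{c_0-\hat c_0}{S\sqrt{\omega/\nu}}\sim t_\nu .
$$
Put $\delta=d_{\rm TV}(\Pi,\Pi'')$ and $t=\ell\sqrt\nu/(2S)$. By symmetry and unimodality of the Student density, (9), and concavity of $f$,
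$$
\Pi(c_0\in I)\le f\big(t/\sqrt{1-\eta_n}\big)+\delta\le f(t)+\delta+o(1).
$$
A maximal coupling and the Cauchy–Schwarz inequality give $E_\Pi[S/\tau]\ge\sqrt\nu\,(m_\nu-\sqrt\delta)_+$. So the penalty in $G$ is at least $2\varrho\theta m_\nu t$, where $\varrho=(1-\sqrt\delta/m_\nu)_+$. Using (13) and $m_\nu\ge1/2$, on $E_2$ we obtain
$$
G\le(1-\varrho)+\varrho G_*+\delta+o(1)\le G_*+3\sqrt\delta+o(1). \tag{18}
$$

It remains to bound $d_{\rm TV}(\Pi',\Pi'')=\Pi''(\tau\notin[1/M,1])$. Under $\Pi''$, the variable $T=\log(\tau/S)$ has a fixed log-concave density, proportional to $\exp(-\nu x-e^{-2x}/2)$. The law $\Pi'$ conditions $T$ on an interval $[a_1,a_2]$ of length $\log M$.

Fix $\eta>0$ and choose $R_1$ with $\Pi''(|T|>R_1)\le\eta$. If $\Pi''(T\notin[a_1,a_2])>\eta$, then $a_1\ge-R_1$ or $a_2\le R_1$. A log-concave density has a nondecreasing hazard rate. So in the first case,
$$
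\Pi''(T>a_1+R\mid T>a_1)\le\Pi''(T>R-R_1\mid T>-R_1)\le\tfrac12
$$
for a large enough $R=R(\eta,\nu)$. Conditioning further on $T\le a_2$ only decreases the left side. The second case follows by the same argument applied to $-T$.

In either case, $\Pi'$ gives mass at least $1/2$ to the event that $\log\tau$ is within $R$ of an endpoint of $[-\log M,0]$. This event has prior probability at most $2R/\log M$, and its prior probability is the expectation of its probability under $\Pi$. By (17),
$$
P\big(E_2,\ d_{\rm TV}(\Pi',\Pi'')>\eta\big)\le4R/\log M+o(1).
$$
Hence $\limsup_nE[\sqrt\delta\,1_{E_2}]\le\sqrt\eta+4R/\log M$. Since $\eta$ is arbitrary, (18) proves (15).

**Step 6: Conclusion.** Suppose a sequence of procedures is valid on $\mathcal M(L(M,d,s))$ and satisfies (6). Replace $I$ by the empty set whenever $\ell>M$.

On $\mathcal G$ we have $\sigma\le2$. By Markov's inequality, the replacement loses at most $2w/M+o(1)$ in coverage there. Also $\sigma/\tau\to1$ uniformly on $\mathcal G$, so $E[(\ell/\tau)1_{\mathcal G}]\le w+o(1)$. Off $\mathcal G$, the new interval satisfies $\ell/\tau\le M^2$. Therefore
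$$
\liminf_nE[G]\ge1-\alpha-\theta w-\frac{2w}M-(1+\theta M^2)P(\|c\|>M).
$$
The last two terms vanish as $M\to\infty$. For large $M$, this contradicts (14) and (15). ∎

### B.3 Proof of Theorem 3.3

Put $K=B+1$ and $N=(k+1)K\ge2$.

**Upper bound when $N>d$.** Given distinct nodes $t_1,\ldots,t_K>0$ and a function $Y$, take the polynomial of degree less than $N$ that matches $Y$ and its first $k$ derivatives at the nodes. Let $\mathcal HY$ be the value of this polynomial at $-1$.

We can choose the nodes so that $\mathcal H\sqrt{\cdot}=0$. Start from $t_i=i$, and let $R(t)=\sum_{j<N}R_jt^j$ be the interpolant of $\sqrt t$. The polynomial $R(\lambda^2)-\lambda$ has at least $N$ positive zeros, counted with multiplicity, and at most $N+1$ nonzero coefficients. By Descartes' rule of signs, these coefficients are all nonzero and alternate in sign. Thus
$$
R_0>0,\qquad R(-t)=R_0-\sum_{j\ge1}|R_j|t^j .
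$$
So $R(-t_*)=0$ for some $t_*>0$. For the nodes $t_i=i/t_*$, the interpolant is $R(t_*t)/\sqrt{t_*}$, which vanishes at $-1$.

Use these nodes and $Y(t)=g(\bar X+\sqrt t\,\Delta_1)$. The $K$ evaluations at $x_i=\bar X+\sqrt{t_i}\,\Delta_1$ determine $\mathcal HY$. Since $\mathcal H[(1+t)^r]=0$ for $1\le r\le d$, Lemma B.1 gives
$$
\|\mathcal HY-\psi-Z_0\|_{L^2}=o(n^{-1/2})
$$
uniformly on $\mathcal M(L)$.

Let $\hat\Sigma$ be the sample covariance and $\hat\sigma^2=\nabla g(x_1)^\top\hat\Sigma\nabla g(x_1)$. Replacing $\nabla g(x_1)$ by $\nabla g(\mu)$ changes $\hat\sigma$ by at most $L\|\hat\Sigma\|^{1/2}\|x_1-\mu\|$. For sub-Gaussian data with $p\le n$, we have $E\|\hat\Sigma\|\le C$ (Vershynin, 2018, Sections 4.6–4.7). After the replacement, $\hat\sigma$ is a scalar sample standard deviation. Hence $E|\hat\sigma-\sigma|\le C\sqrt\kappa$.

By the Berry–Esseen theorem, $\mathcal HY\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ is valid, and its normalized expected width tends to $w_\infty$.

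**The value $w_\infty$ cannot be improved.** Take $g$ to be the first coordinate, with $N(\mu,I_p)$ data and $\mu\sim N(0,I_p)$. The posterior of $\psi$ is normal with variance $1/(n+1)$. By Jensen's inequality, the average coverage is at most $2\Phi(\sqrt{n+1}\,E|I|/2)-1$. Validity therefore forces $\liminf_n\sqrt n\,E|I|\ge w_\infty$.

**Lower bound when $N\le d$.**

*Step 1: The prior.* Draw the following independently:

- $\mu$, uniform on the sphere of radius $\sqrt\kappa$;
- $c\sim N(0,I_{N+1})$, defining $F(u)=\sum_{r=0}^Nc_ru^r$;
- tensors $A_{jl}$ of order $l$ with i.i.d. $N(0,1/p)$ entries, for $0\le j\le N$ and $1\le l\le N$.

The data are $N(\mu,I_p)$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and put
$$
g(x)=\chi(\|x\|^2)\Big(F(\|x-\mu\|^2)+\sum_{j,l}\|x\|^{2j}A_{jl}[x^l]\Big).
$$

A union bound over $1/(2l)$-nets of the unit sphere shows that $\max_{j,l}\|A_{jl}\|\le C$ with probability tending to one. On that event $\nabla g(\mu)=A_{01}+O(\sqrt\kappa)$, and $\|A_{01}\|\to1$ in probability. If also $\|c\|\le C$, the product and chain rules bound the first $s$ derivatives of $g$ independently of $p$. So for some fixed $L$ and all large $n$, there is an event $\mathcal G$ of prior probability at least $3/4$ on which the model belongs to $\mathcal M(L)$.

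*Step 2: Even full knowledge of $g$ does not locate $\mu$.* Since $\|\mu\|^2=\kappa$, we can expand
$$
F(\|x-\mu\|^2)=\sum_{j,l=0}^N\beta_{jl}\|x\|^{2j}(\mu^\top x)^l,
$$
where $\beta_{jl}$ depends only on $c$ and $\kappa$, and $|\beta_{jl}|\le C\|c\|$. Thus $g$ is determined by $c$ and the tensors
$$
T_{jl}=A_{jl}+\beta_{jl}\,\mu^{\otimes l},\qquad l\ge1 .
$$
In particular, the queries are functions of $c$, the $T_{jl}$, the data and the seed.

Let $P$ be the joint law of these variables and $\mu$. Let $P_0$ be the law obtained by setting the conditional means of the data and of the $T_{jl}$ to zero. For large $n$,
$$
\mathrm{KL}(P\,\|\,P_0)=\frac{n\kappa}2+\frac p2\sum_{j\ge0,\,l\ge1}E[\beta_{jl}^2]\,\kappa^l\le p .
$$

For $0<\rho<1/2$, let $E_3$ be the event that some query lies within $\rho\sqrt\kappa$ of $\mu$. Under $P_0$, the queries are independent of $\mu$. A spherical cap of angular radius $\vartheta\le\pi/2$ has measure at most $\sin^{p-1}\vartheta$, so $P_0(E_3)\le K(2\rho)^{p-1}$. Fano's inequality, in the form $P(E)\log(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\log2$, gives
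$$
P(E_3)\le\frac{p+\log2}{(p-1)\log(1/(2\rho))-\log K}.
$$
Fix $\rho$ so small that this is at most $(1-\alpha)/4$ for large $n$.

*Step 3: Each answer gives at most $k+1$ constraints on $c$.* Now condition on $\mu$, the $A_{jl}$, the data and the seed. Put $u_i=\|x_i-\mu\|^2$. A query with $\|x_i\|>2$ returns zeros. For any other query, the answer depends on $c$ only through
$$
F(u_i),\ F'(u_i),\ \ldots,\ F^{(k)}(u_i).
$$
Reveal these numbers. Each group consists of linear functionals of $c$ determined by the earlier groups. By successive conditioning, the posterior of $c$ is the standard Gaussian conditioned on the revealed values. Its covariance is the orthogonal projection onto the common kernel of the functionals.

The polynomial
$$
Q(u)=\prod_{i:\|x_i\|\le2}(u-u_i)^{k+1}
$$
has degree at most $N$ and lies in this kernel. Since these $u_i$ are at most $9$, we have $\|Q\|\le10^N$. Off $E_3$, we have $|Q(0)|\ge(\rho^2\kappa)^N$. The target is $c_0$ plus a known quantity. So off $E_3$ its posterior is normal, with standard deviation at least
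$$
s_n:=(\rho^2\kappa/10)^N .
$$

*Step 4: Conclusion.* By Steps 2 and 3,
$$
P\big(\psi\in I,\ |I|\le(1-\alpha)s_n/4\big)\le(1-\alpha)/2 .
$$
Validity gives $P(\mathcal G,\ \psi\in I)\ge3(1-\alpha)/4-o(1)$. Hence
$$
E[|I|1_{\mathcal G}]\ge\big((1-\alpha)^2/16-o(1)\big)s_n .
$$
This is the claimed bound on the width. Since $N\le d$, (1) gives $\sqrt n\,s_n\to\infty$. As $\sigma\le L^2$ on $\mathcal M(L)$, it follows that $W_B^{(k)}=\infty$. ∎

### B.4 Proof of Proposition A.1

Apply Lemma B.1 with $d=2$ and two sign sequences. Up to remainders of $L^2$ norm $C(\kappa^3+\sqrt{\kappa/n})$,
$$
g(x(v))=F(\|v\|^2)+v_1Z_1+v_2Z_2,
$$
where $F$ is quadratic, $F(-1)=\psi+Z_0$ and $|F''|\le C\kappa^2$.

Put $\eta=1/(\sqrt n\,\kappa^{7/4})$, which tends to zero. Choose $r_1>r_2>0$ with
$$
r_1r_2=1-\eta,\qquad r_1r_2(r_1-r_2)^2=2\eta-\eta^2 .
$$
Let $y_1,\ldots,y_4$ be the evaluations at $v=(r_1,0),(-r_2,0),(0,1),(0,-1)$, and set
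$$
\bar y=\frac{r_2y_1+r_1y_2}{r_1+r_2},\qquad \bar y'=\frac{y_3+y_4}2 .
$$

The terms $Z_1$ and $Z_2$ cancel in these averages. Under the weights defining $\bar y$, the quantity $\|v\|^2-1$ has mean $-\eta$ and second moment $2\eta$. Apart from remainders, therefore,
$$
\bar y'=F(1),\qquad U:=\frac{\bar y'-\bar y}{\eta}=F'(1)-F'' .
$$
Define
$$
\tilde\psi=\bar y'-2U,\qquad \hat Z_1=\frac{y_1-y_2}{r_1+r_2}-(r_1-r_2)U,\qquad\hat Z_2=\frac{y_3-y_4}2 .
$$
Apart from remainders, $\tilde\psi=F(-1)$, $\hat Z_2=Z_2$ and $\hat Z_1=Z_1+O(\sqrt\eta\,\kappa^2)$. The remainders are amplified by at most $C/\eta$. So the variables in (5) have $L^2$ norm at most
$$
C\Big(\frac{\sqrt\kappa+\sqrt n\,\kappa^3}{\eta}+\sqrt{n\eta}\,\kappa^2\Big).
$$
This tends to zero, because $p\ll n^{7/9}$ means $\sqrt n\,\kappa^{9/4}\to0$. The proof of Theorem 3.1 now shows that (3), with $\nu=2$ and these four evaluations, is valid and has limiting width $w_2$. ∎
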